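# Single-Server Multi-Message PIR with Side Information: The Download–Reliability Tradeoff for Many Demands at Integer Scaling Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who knows $M$ of the $K$ messages on a single server wants $N$ others, and the demanded set must remain perfectly private. We study how the download depends on the probability $\epsilon$ that retrieval fails. Let $N$, $M/N$ and $K/M$ tend to infinity, with $K/N=(K/M)^{B+o(1)}$ and $\epsilon=(K/M)^{-(\alpha+o(1))N}$ for some $\alpha>0$. If $B>1$, assume also that $N=K^{o(1)}$.

For integer $B$, we prove that the optimal download over all linear and nonlinear schemes is $(c_B(\alpha)+o(1))KN/M$. Here $c_B(\alpha)$ is the maximum of $(\sum_i\sqrt{p_i})^2$ over distributions $p$ on $\{0,\dots,B\}$ with mean at most $\alpha$. The zero-error constant is $B+1$, and it is reached exactly when $\epsilon\le\binom KN^{-1/2+o(1)}$. For non-integer $B$, we determine the leading constant to within an additive $1$.

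## I. Introduction

A server holds $K$ independent messages. A user already knows $M$ of them and needs $N$ others. The server does not know which messages the user has, and it must learn nothing about the set the user needs. The problem is to find the least number of transmissions that makes this possible.

A simple attempt uses about $KN/M$ transmissions. Split the messages into groups of size about $M/N$, fill each demand's group with side information, and download the sum of every group. Privacy forces the demands to occupy uniformly random positions, so two of them sometimes share a group, and then decoding fails. This paper determines what it costs to make such failures rare or to exclude them.

### A. Related Work

Private information retrieval (PIR) was introduced by Chor et al. [1]. Kadhe et al. [2] showed that for a single server and $N=1$, side information reduces the download to exactly $\lceil K/(M+1)\rceil$.

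The multi-message problem was posed by Li and Gastpar [3] and by Heidarzadeh et al. [4]. Both obtain $K-M$ for $N>M$. For $N\le M$, both give a partition scheme with about $KN/(N+\lfloor M/N\rfloor)$ transmissions. Its optimality is left open in [4]. It is asserted in [3], along with the consequence that $K-M$ transmissions are necessary when $N^2+N\ge K-M$. These two assertions do not hold in general (see Example 1 and Remark 2).

Kadhe et al. [5] identified scalar-linear schemes with the cooperative locally repairable codes of Rawat, Mazumdar and Vishwanath [6]. For $N\le M$ this gives the lower bound $KN/(M+N)$. The high-girth graph codes of [6] give about $2KN/(M+N)$ transmissions, but need $K$ exponential in $N$. A tight rate bound is known for the more restrictive class of codes with sequential repair [7]. If each demand only has to be hidden individually, then $KN/(M+N)$ is optimal among linear schemes under a divisibility condition [8]. All of these results concern zero error.

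Our proofs use several known ideas. They are the acyclic-set bound of index coding [9], the comparison of planted and uniform samples [10], [11], conditioning to remove correlations [12], and matchings in expanders, as in batch codes [13].

### B. Contributions

The following results hold when $N$, $M/N$ and $K/M$ tend to infinity.

1. For $M/N=(K/M)^{o(1)}$, we determine the first-order download at every error exponent $\alpha>0$. It is $(1+2\sqrt{\alpha(1-\alpha)})KN/M$ for $\alpha\le1/2$, and it does not increase afterwards.
2. For $N=K^{o(1)}$ and $M=K^{1-1/k+o(1)}$ with an integer $k\ge2$, we again determine the whole tradeoff. In particular, the zero-error download is $(k+1+o(1))KN/M$. Between these exponents, we determine the constant to within an additive $1$.
3. Our converse holds for nonlinear schemes and every message length. Its main step uses mutual information to divide the side information among small clusters of demands, even if the scheme decodes all demands jointly.

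We do not determine the exact constant between these exponents, or when $N$ and $M/N$ are both polynomial in $K$.

## II. System Model and Definitions

The messages $X_1,\dots,X_K$ are independent and uniform on a finite field $\mathbb F$ of any size. The demand set $W$ and the side information set $S$ form a uniformly random pair of disjoint subsets of $[K]$, with $|W|=N$ and $|S|=M$. The query $Q$ is a random function of $(W,S)$, independent of the messages. The answer $A$ is an arbitrary function of $Q$ and the messages.

Entropies of messages and answers are measured in units of $\log|\mathbb F|$. All other information quantities are in nats. The *number of transmissions* is $\max_q H(A\mid Q=q)$. A scheme must satisfy two conditions.

1. **Retrieval Condition.** A triple $(W,S,q)$ *fails* if $X_W$ is not a function of $X_S$ and the answer to $q$. The probability that $(W,S,Q)$ fails is at most $\epsilon$.
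2. **Privacy Condition.** $I(W;Q)=0$.

Let $R^*_\epsilon$ be the infimum of the number of transmissions over all fields and schemes. The problem of [3] is the case $\epsilon=0$.

**Definition 1 (Good set).** A *code* is a function $A$ of the messages, and its *size* is $H(A)$. An $N$-set $W$ is *good* if there is an $M$-set $S_W$, disjoint from $W$, with $H(X_W\mid A,X_{S_W})=0$. Otherwise $W$ is *bad*.

The next lemma is the permutation argument of [5], with failures allowed.

**Lemma 1.** $R^*_\epsilon$ is the infimum of the sizes of codes for which at most a fraction $\epsilon$ of the $N$-sets are bad.

*Proof.* In any scheme, some query $q$ has conditional failure probability at most $\epsilon$. Given $q$, the set $W$ is uniform. Hence the answer to $q$ is such a code.

Conversely, fix such a code. The user draws a uniform $N$-set $W'$. It sets $S'=S_{W'}$ if $W'$ is good, and otherwise takes any $M$-set $S'$ disjoint from $W'$. It sends a uniformly random permutation that maps $W$ to $W'$ and $S$ to $S'$. The server permutes the messages and applies the code.

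Since $S$ is uniform, the query given $(W,W')$ is uniform among the permutations that map $W$ to $W'$. Given only $W$, it is therefore uniform among all permutations. Retrieval succeeds whenever $W'$ is good. ∎

**Remark 1.** The same $R^*_\epsilon$ is the optimum for schemes that never fail but may leak $I(W;Q)\le-\log(1-\epsilon)$. In such a scheme, the posterior of $W$ is supported on good sets, so for some query at least a fraction $1-\epsilon$ of the sets are good. In the other direction, draw $W'$ uniformly from the good sets.

**Example 1.** Let $K=40$, $M=6$, $N=2$ and $\mathbb F=\mathbb F_{11}$. Split the messages into five parts of size eight. On the first part send
$$T_1=X_1+\dots+X_4,\qquad T_2=X_5+\dots+X_8,\qquad T_3=\sum_{j=1}^8 jX_j,$$
and do the same on the other parts.

Two demands in different groups of four are decoded from their two group sums and six other messages. The ten group sums alone therefore give $R^*_{1/13}\le10$. Two demands in the same group are decoded from that group's sum, the weighted sum, and the other six messages of the part. Hence $R^*_0\le15$, whereas the formula of [3] gives $16$.

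## III. Main Result

Throughout, write
$$r=\frac MN,\qquad n=\frac KM,\qquad \rho=\frac{KN}{M}=\frac Kr=nN .$$
For an integer $k\ge1$ and $\alpha\in(0,\infty]$, define
$$c_k(\alpha)=\max\Big\{\Big(\sum_{i=0}^k\sqrt{p_i}\Big)^2:\ p_i\ge0,\ \sum_{i=0}^k p_i=1,\ \sum_{i=0}^k i\,p_i\le\alpha\Big\}.$$
This function is nondecreasing and continuous in $\alpha$, and it is at most $k+1$.

**Theorem 1.** Let $N,r,n\to\infty$, and suppose that
$$\frac{\log(K/N)}{\log n}\to B<\infty,\qquad \frac{\log(1/\epsilon)}{N\log n}\to\alpha\in(0,\infty],$$
where $\epsilon=0$ counts as $\alpha=\infty$. If $B>1$, suppose also that $N=K^{o(1)}$. Then
$$c_{\lfloor B\rfloor}(\alpha)-o(1)\ \le\ \frac{R^*_\epsilon}{KN/M}\ \le\ c_{\lceil B\rceil}(\alpha)+o(1).$$
In particular, $R^*_\epsilon=(c_B(\alpha)+o(1))KN/M$ when $B$ is an integer.

**Remark 2.** We have $c_1(\alpha)=1+2\sqrt{\alpha(1-\alpha)}$ for $\alpha\le1/2$. The case $B=1$ allows $N$ far above $\sqrt K$. For example, $N\approx K^{0.9}$ and $M\approx N\log K$ give $R_0^*=O(K/\log K)$. The two constants in the theorem differ by at most $1$ (Remark 3).

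The upper bound is proved in Section IV. For the lower bound, we cover the database $\lfloor B\rfloor+1$ times by small repair sets and show that each cover requires its own transmissions. We first fix notation and prove the necessary lemmas.

Put $k=\lfloor B\rfloor$. Fix a distribution $p$ on $\{0,\dots,k\}$ with mean $\bar p<\alpha$, and a small $\eta\in(0,1/10)$. Constants in $O(\eta)$ depend only on $k$. Other constants may depend on $k$ and $\eta$, and $K$ is assumed large.

Fix a code $A$ of size $R$ as in Lemma 1. We may assume $R\le(k+1)\rho$. Define
$$f(U)=H(A\mid X_{[K]\setminus U})=|U|-K+R+H(X_{[K]\setminus U}\mid A).$$
The first expression shows that $f$ is nondecreasing, with $f(\emptyset)=0$ and $f([K])=R$. The second shows that $f$ is submodular. Write $f(C\mid U)=f(C\cup U)-f(U)$. For disjoint $C$ and $U$,
$$f(C\mid U)=|C|-H(X_C\mid A,X_{[K]\setminus(C\cup U)}).$$
Call $C$ *free from* $U$ if $f(C\mid U)=|C|$. This property passes to subsets of $U$. If $W$ is good, then every $C\subseteq W$ is free from every set that avoids $W\cup S_W$.

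Let $Y_t$ denote the set formed by $t$ independent uniform samples from $[K]$. Put
$$m=\lceil (k+1)\eta^{-k-2}\rho\rceil,\qquad J_0=1,\qquad J_i=\lceil iJ_{i-1}/\eta\rceil^{\,i}\quad(1\le i\le k).$$
A *cluster* is a nonempty set of at most $J_k$ points of $[K]$. A *cluster distribution* is a distribution on clusters of one fixed size.

**Definition 2 (Repair set).** A set $P\supseteq C$ is a *repair set of $C$ modulo $Z$* if $C$ is free from $Y_m\setminus(P\cup Z)$ with probability at least $1-\eta$.

The following lemma produces repair sets from probability estimates. It is proved in the Appendix.

**Lemma 2.** There is a constant $L$, depending only on $\eta$, with the following property. Let $\mathcal D$ be a family of subsets of $[K]$ that is closed under taking subsets. Suppose that $m\ge4/\eta$, $\gamma>0$, $\ell\ge Lm(1+m\gamma/K)$, and $\Pr(Y_\ell\in\mathcal D)\ge e^{-\ell\gamma/K}$. Then some set $P$ satisfies
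$$|P|\le(1-\eta)^{-3}\gamma,\qquad \Pr(Y_m\setminus P\in\mathcal D)\ge1-\eta .$$

The next definition uses a constant $\tau>0$, which is fixed in Lemma 3.

**Definition 3 (Price).** Let $\pi$ be a distribution on clusters of size $J$. Its *price* $a(\pi)$ is the least $a\le1/\eta$ with the following property: for some set $Z$ with $|Z|\le M+N$, clusters of total probability at least $\tau$ have repair sets modulo $Z$ of size at most $aJr$. We call these clusters *cheap*, and we call $Z$ their *base*. If there is no such $a$, the price is $1/\eta$.

**Lemma 3.** For a suitable constant $\tau>0$ the following holds. Let $C_1,\dots,C_s$ be independent, with cluster distributions $\pi_1,\dots,\pi_s$ and $\sum_j|C_j|\le N$. Let $W$ be a random $N$-set such that, for every $j$,
$$\Pr(W\text{ is good and }C_j\subseteq W)\ge1-\eta^2/2 .$$
Then $\sum_j|C_j|\,a(\pi_j)\le(1+O(\eta))N$.

*Proof.* Take $\ell=\lceil\Lambda\rho\rceil$, where the constant $\Lambda\ge2/\eta$ is so large that Lemma 2 applies to every $\gamma\le2J_kr/\eta$. This is possible because $m=O(\rho)$ and $K=\rho r$.

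Let $T=W\cup S_W$ if $W$ is good, and $T=\emptyset$ otherwise. Given $T$, let $Y'$ be a sequence of $\ell$ independent uniform samples from $[K]\setminus T$. Put $I_j=I(C_j;Y')$. Since the clusters are independent,
$$\sum_j I_j\le I(C_1,\dots,C_s;Y')\le I(T;Y')\le\ell\log\frac{K}{K-M-N}.$$
The last step compares $Y'$ with $\ell$ uniform samples from $[K]$. Thus the numbers $\gamma_j=KI_j/\ell$ have sum at most $(1+o(1))M$. It suffices to prove
$$|C_j|\,r\,a(\pi_j)\le(1+O(\eta))\gamma_j+O(\eta)|C_j|\,r. \tag{1}$$
Prices are at most $1/\eta$, so we may assume $\gamma_j\le|C_j|r/\eta$. Then $I_j$ is bounded by a constant, and
$$\xi:=\exp\big(-(1-\eta)^{-2}I_j-2\big)$$
is at least a constant $\xi_0>0$. Set $\tau=\eta\xi_0/2$.

For each value $C$ of $C_j$, define three quantities:

- $D_C$ is the divergence of the law of $Y'$ given $C_j=C$ from the unconditional law of $Y'$;
- $\theta_C$ is the probability that $C$ is free from $Y'$, given $C_j=C$;
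- $q_C$ is the unconditional probability that the fixed set $C$ is free from $Y'$.

The mean of $D_C$ is $I_j$, and the mean of $1-\theta_C$ is at most $\eta^2/2$. By Markov's inequality, clusters of total probability at least $\eta/2$ satisfy both $D_C\le I_j/(1-\eta)$ and $\theta_C\ge1-\eta$. Data processing gives
$$D_C\ge\theta_C\log(1/q_C)-\log2,$$
so each of these clusters has $q_C\ge2\xi$.

Given $T=Z$, we can generate $Y'$ from $\ell$ uniform samples by redrawing those that fall in $Z$. Then $Y'\supseteq Y_\ell\setminus Z$. Hence, for $Z$ distributed as $T$ and independent of $Y_\ell$,
$$2\xi\le q_C\le\mathbb E_Z\Pr(C\text{ is free from }Y_\ell\setminus Z).$$
The inner probability is therefore at least $\xi$ with probability at least $\xi$ over $Z$. By averaging, one fixed $Z$ of size at most $M+N$ has this property for clusters of total probability at least $\tau$.

Now $\xi=e^{-\ell\gamma/K}$ with
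$$\gamma=(1-\eta)^{-2}\gamma_j+2K/\ell\le(1-\eta)^{-2}\gamma_j+\eta r\le 2J_kr/\eta.$$
For each of these clusters, apply Lemma 2 to $\mathcal D=\{U: C\text{ is free from }U\setminus Z\}$, and add $C$ to the resulting set. This gives a repair set modulo $Z$ of size at most $(1-\eta)^{-3}\gamma+|C|$. Since $r\to\infty$, (1) follows. ∎

Next we construct clusters that meet few of the repair sets chosen earlier.

**Lemma 4.** Consider a list of at most $2(k+1)\rho$ subsets of $[K]$. Let $i\le k$, and let $U$ consist of at least $\eta K$ points, each lying in at most $i$ listed sets. Then there is a distribution on $J_i$-subsets $C\subseteq U$ such that:

- **(a)** $C$ meets at most $\eta J_i/J_{i-1}$ listed sets, and none if $i=0$;
- **(b)** $\Pr(x\in C)=O(1/K)$ for every $x$;
- **(c)** $\Pr(C\subseteq w)\le(n^{i+o(1)}N/K)^{J_i}$ for every $N$-set $w$.

We say that such a distribution has *level* $i$.

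*Proof.* Partition $U$ into *atoms* according to which listed sets contain a point. There are $O(\rho^i)$ atoms. If $B>1$, the assumption $N=K^{o(1)}$ gives $\rho=n^{1+o(1)}$ and $K=\rho^{B+o(1)}$. If $i=B$, then (c) is trivial, because $K/N=n^{i+o(1)}$.

Suppose first that $i\le1$ or $i<B$. Then $K/\rho^i\to\infty$. Discard the small atoms, so that at least $\eta K/2$ points remain and every remaining atom has size $\Omega(K/\rho^i)$. Choose an atom with probability proportional to its size, and let $C$ be a uniform $J_i$-subset of it. This cluster meets at most $i$ listed sets, so (a) holds, and (b) is immediate. Also
$$\Pr(C\subseteq w)\le\big(O(\rho^i)N/K\big)^{J_i},$$
which gives (c) when $i<B$.

The remaining case is $i=B\ge2$. We claim that every $U'\subseteq U$ with $|U'|\ge\eta K/2$ contains a $J_i$-set satisfying (a). This is clear if some atom contains $J_i$ points of $U'$. Otherwise $U'$ meets $\Omega(K)\ge\rho^{i-o(1)}$ atoms. Only $O(\rho^{i-1})$ of these lie in fewer than $i$ listed sets. The rest form the edges of an $i$-uniform hypergraph whose $O(\rho)$ vertices are the listed sets.

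Erdős [14] proved that, for fixed $i,t\ge 2$ and large $v$, every $i$-uniform hypergraph with $v$ vertices and at least $v^{\,i-1/t^{i-1}}$ edges contains a complete $i$-partite hypergraph with parts of size $t$. Apply this with $t=\lceil iJ_{i-1}/\eta\rceil$, and take one point of $U'$ from each of the resulting $t^i=J_i$ atoms. These points meet $it\le\eta J_i/J_{i-1}$ listed sets, which proves the claim.

A maximal family of disjoint clusters of this kind therefore covers at least $\eta K/2$ points. The uniform distribution on this family satisfies (a) and (b). ∎

The error exponent enters only through the next lemma.

**Lemma 5.** If $\pi_i$ has level at most $i$ for each $0\le i\le k$, then $\sum_i p_i\,a(\pi_i)\le1+O(\eta)$.

*Proof.* For each $i$, draw $\lfloor p_iN/J\rfloor$ clusters from $\pi_i$, where $J$ is the cluster size of $\pi_i$. All draws are independent. Build $W$ by going through the clusters in order. If a cluster is disjoint from the current set, add it. Otherwise add the same number of uniformly random new points. Finally, add uniformly random new points until $|W|=N$.

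By (b), each cluster is rejected with probability $O(N/K)=o(1)$.

Fix an $N$-set $w$. In a step that uses $\pi_i$, the added points all lie in $w$ with conditional probability at most
$$\Big(\frac{n^{i+o(1)}N}{K}\Big)^{J}+\Big(\frac{N}{K-N}\Big)^{J}=\Big(\frac{n^{i+o(1)}N}{K}\Big)^{J},$$
by (c). Each final point lies in $w$ with conditional probability at most $N/(K-N)$. Hence
$$\Pr(W=w)\le n^{(\bar p+o(1))N}(N/K)^N .$$
There are at most $\epsilon(eK/N)^N$ bad sets. So $W$ is bad with probability at most $\epsilon\,n^{(\bar p+o(1))N}$, which tends to zero because $\bar p<\alpha$. Lemma 3 now applies. The rounding is negligible because $N\to\infty$. ∎

**The covering procedure.** We maintain a set $Z$ and a list of pairs $(C_j,P_j)$, both initially empty. Let $d(x)$ be the number of listed sets $P_j$ that contain $x$.

To measure progress, mark each pair independently with probability $\eta$, independently of $Y_m$. Let $V$ be the set of points outside $Z$ and outside every unmarked $P_j$. For $x\notin Z$, put
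$$\psi(x)=\mathbb E\big[f(\{x\}\mid Y_m\cap V)\ \big|\ x\in V\big].$$
The conditioning says exactly that the pairs with $x\in P_j$ are marked. By submodularity, $\psi(x)$ can only increase as $Z$ and the list grow. The marks are averaged out in $\psi$, so the procedure does not depend on them.

The procedure has stages $i=0,\dots,k$. In stage $i$, a point $x$ is *available* if $x\notin Z$, $d(x)\le i$, $\psi(x)\le\eta$, and $x$ lies in no repair set added during stage $i$. While at least $\eta K$ points are available, perform the following round.

1. Apply Lemma 4 to the sets $P_j$ and the available points, obtaining a distribution $\pi$ of level $i$.
2. If $a(\pi)=1/\eta$, halt the whole procedure. Otherwise add the base of $\pi$ to $Z$.
3. While some cheap cluster of $\pi$ consists of available points, append it to the list together with its repair set.

**Lemma 6.** At every moment, $(1-4\eta)\sum_j|C_j|\le R$. In particular, the list stays short enough for Lemma 4.

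*Proof.* Call $j$ *spoiled* if $P_j$ meets a later cluster. When a cluster of stage $i$ is appended, it meets only repair sets from earlier stages. By (a), the clusters belonging to those sets have total size at most $\eta J_i$. Hence spoiled indices carry at most a fraction $\eta$ of $\sum_j|C_j|$.

Let $Z_j$ be the value of $Z$ when pair $j$ is appended. For the index after the last pair, use the current $Z$. Define
$$V_j=[K]\setminus\Big(Z_j\cup\bigcup\{P_l:\ l<j,\ l\text{ unmarked and unspoiled}\}\Big).$$
These sets decrease with $j$. So the differences
$$\Delta_j=f(Y_m\cap V_j)-f(Y_m\cap V_{j+1})$$
are nonnegative and have sum at most $R$.

Suppose that $j$ is unspoiled and unmarked. Then $V_{j+1}$ avoids $P_j\cup Z_j$. Monotonicity and submodularity give
$$\begin{aligned}\Delta_j&\ge f(C_j\mid Y_m\cap V_{j+1})-f(C_j\mid Y_m\cap V_j)\\&\ge f\big(C_j\mid Y_m\setminus(P_j\cup Z_j)\big)-\sum_{x\in C_j}f(\{x\}\mid Y_m\cap V_j).\end{aligned}$$
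The last line does not depend on the mark of $j$. Its first term has mean at least $(1-\eta)|C_j|$.

For $x\in C_j$, every earlier pair whose repair set contains $x$ is spoiled. Thus $V_j$ contains the set $V$ at the time $j$ is appended, with those pairs forced to be marked. Each summand therefore has mean at most the value of $\psi(x)$ at that time, which is at most $\eta$.

Hence $\mathbb E\Delta_j\ge(1-\eta)(1-2\eta)|C_j|$ for every unspoiled $j$. Summing over these $j$ proves the lemma. ∎

**Lemma 7.** When stage $i$ is completed, all but at most $3(i+1)\eta K$ points have $d(x)\ge i+1$. Moreover, stage $0$ has at least one round.

*Proof.* The increments of $t\mapsto\mathbb Ef(Y_t\cap V)$ are nonincreasing and have sum at most $R$. Therefore, at every moment,
$$\frac1K\sum_{x\notin Z}\eta^{d(x)}\psi(x)=\mathbb Ef(Y_{m+1}\cap V)-\mathbb Ef(Y_m\cap V)\le\frac Rm\le\eta^{k+2}.$$
So at most $\eta K$ points outside $Z$ have both $d(x)\le k$ and $\psi(x)>\eta$. In particular, at least $(1-\eta)K$ points are available at the start.

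Within a stage, a point never regains availability. At the end of a round, every cheap cluster contains a point that lost availability in that round. The cheap clusters have probability at least $\tau$, so by (b) there are $\Omega(K)$ such points. Hence there are $O(1)$ rounds, and $|Z|=O(M+N)\le\eta K$.

Consider a point with $d(x)\le i$ at the end of stage $i$. It may be available, lie in $Z$, or have $\psi(x)>\eta$. Each of these cases accounts for at most $\eta K$ points. Otherwise it lies in a repair set of stage $i$, and so it had $d(x)\le i-1$ when that stage began. Induction on $i$ completes the proof. ∎

We can now prove the converse.

*Proof of the lower bound in Theorem 1.* Let $a_i$ be the largest price met in stages $0,\dots,i$. It is the price of a distribution of level at most $i$, so Lemma 5 gives
$$\sum_{i=0}^k p_ia_i\le1+O(\eta). \tag{2}$$
Let $h$ be the stage in which the procedure halts, with $h=k+1$ if it completes every stage. Then $a_i=1/\eta$ for $h\le i\le k$.

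Let $s_i$ be the total size of the repair sets added in stage $i$. By Lemma 7,
$$s_0+\dots+s_i\ge(i+1)(1-O(\eta))K\qquad(i<h).$$
The numbers $1/a_i$ are nonincreasing. Lemma 6 and summation by parts therefore give
$$\frac{R}{1-4\eta}\ \ge\ \sum_j|C_j|\ \ge\ \sum_{i<h}\frac{s_i}{a_ir}\ \ge\ (1-O(\eta))\,\rho\sum_{i<h}\frac1{a_i}.$$
The terms $1/a_i$ with $i\ge h$ sum to at most $(k+1)\eta$. By the Cauchy–Schwarz inequality and (2),
$$\sum_{i=0}^k\frac1{a_i}\ \ge\ \frac{(\sum_i\sqrt{p_i})^2}{\sum_ip_ia_i}\ \ge\ (1-O(\eta))\Big(\sum_i\sqrt{p_i}\Big)^2 .$$
Let $\eta\to0$ and take the supremum over all $p$ with $\bar p<\alpha$. This gives $\liminf R^*_\epsilon/\rho\ge c_k(\alpha)$. ∎

Theorem 1 has a square-root threshold, which concerns the failure probability.

**Theorem 2.** Under the assumptions of Theorem 1, let $B$ be an integer. Then $R^*_0=(B+1+o(1))KN/M$. Moreover, $R^*_\epsilon/R^*_0\to1$ if and only if $\epsilon\le\binom KN^{-1/2+o(1)}$.

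*Proof.* We have $(\sum_{i=0}^B\sqrt{p_i})^2\le B+1$, with equality only for the uniform distribution, whose mean is $B/2$. So $c_B(\alpha)=B+1$ exactly when $\alpha\ge B/2$. Finally, $\binom KN=n^{(B+o(1))N}$. ∎

## IV. Linear Coding Scheme

In this section we construct a scheme that attains the upper bound of Theorem 1. It uses several independent partitions, called *layers*. Later layers have groups at least as large, so they need no more transmissions but consume more side information when they are used.

Put $k=\lceil B\rceil$ and fix a small $\eta>0$. If $\alpha<k/2$, fix $\alpha'\in(\alpha,k/2)$. Otherwise put $\alpha'=k/2$. By continuity, there is $\lambda\ge0$ for which the distribution $p_i\propto(1+i\lambda)^{-2}$ on $\{0,\dots,k\}$ has mean $\alpha'$. We take $\lambda=0$ when $\alpha'=k/2$. Define
$$b_i=\frac{1+i\lambda}{1+\alpha'\lambda}.$$
Then $\sum_ip_ib_i=1$ and $p_i\propto b_i^{-2}$. Consequently
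$$\sum_{i=0}^k\frac1{b_i}=\Big(\sum_{i=0}^k\sqrt{p_i}\Big)^2\le c_k(\alpha'). \tag{3}$$

**Step 1.** For each layer $i=0,\dots,k+1$, cut an independent uniformly random ordering of $[K]$ into groups of size $g_i$, the last one possibly smaller. Here
$$g_i=\lfloor(1-\eta)b_ir\rfloor\quad(i\le k),\qquad g_{k+1}=\lfloor r/\eta\rfloor .$$

**Step 2.** For every group, include in the code one linear combination of its messages, over a field with more than $N\binom KN$ elements.

**Step 3.** For each $N$-set $W$, match its points to distinct groups that contain them. Start with a maximum matching into layer $0$. Add the layers one at a time, each time extending to a maximum matching along augmenting paths. The other points of the matched groups serve as side information for $W$.

**Step 4.** Fix the code, and generate queries as in Lemma 1.

**Theorem 3.** Under the assumptions of Theorem 1, even without the restriction $N=K^{o(1)}$, the partitions and coefficients can be chosen so that for large $K$ the scheme satisfies the Retrieval and Privacy Conditions. It uses at most
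$$\Big(\frac{c_k(\alpha')}{1-\eta}+\eta+o(1)\Big)\rho$$
transmissions.

*Proof.* Privacy follows from Lemma 1. The number of transmissions is $\sum_i\lceil K/g_i\rceil$, and (3) gives the stated bound. It remains to bound the fraction of bad sets.

For a set $U$, let $v_i(U)$ be the number of groups of layer $i$ that meet $U$. Define its number of *collisions* as
$$\operatorname{col}(U)=\sum_{i=0}^{k+1}\big(|U|-v_i(U)\big).$$
Fix $U$ of size $u\le N$, and reveal the positions of its points one at a time in each layer. Each of these $(k+2)u$ steps creates a collision with conditional probability at most $u\max_ig_i/(K-u)\le Gu/\rho$, for a constant $G$. Therefore
$$\Pr(\operatorname{col}(U)\ge z)\le2^{(k+2)u}(Gu/\rho)^z. \tag{4}$$

The expected number of nonempty sets $U$ with $|U|\le N$ and $\operatorname{col}(U)\ge(k+\eta^2)|U|$ is thus at most
$$\sum_{u=1}^N\Big[\frac{eK}{u}\,2^{k+2}\Big(\frac{Gu}{\rho}\Big)^{k+\eta^2}\Big]^u.$$
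The bracket increases with $u$, and at $u=N$ it equals $n^{B-k-\eta^2+o(1)}=o(1)$. So the sum tends to zero. If $\lambda>0$, then (4) also bounds the expected fraction of $N$-sets with more than $\alpha'N$ collisions by $n^{-(\alpha'-o(1))N}=o(\epsilon)$. Hence we can fix partitions such that:

- **(i)** $\operatorname{col}(U)\le(k+\eta^2)|U|$ whenever $|U|\le N$;
- **(ii)** if $\lambda>0$, all but a fraction $\epsilon$ of the $N$-sets $W$ have $\operatorname{col}(W)\le\alpha'N$.

Let $W$ be an $N$-set, with $\operatorname{col}(W)\le\alpha'N$ if $\lambda>0$. By (i), every $U\subseteq W$ meets at least $(1-\eta^2)|U|$ groups in layers $0,\dots,k$, and at least $|U|$ groups in total. By Hall's theorem and its deficiency form, Step 3 matches all of $W$, and at most $\eta^2N$ points are unmatched before the last layer is added.

Let $N_i$ be the number of matched groups in layer $i$. Augmentation never unmatches a group, so $N_{k+1}\le\eta^2N$. Layer $i-1$ alone can match $v_{i-1}(W)$ points, so $\sum_{l\ge i}N_l\le N-v_{i-1}(W)$. Summing over $i=1,\dots,k$ gives
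$$\sum_{i=0}^k iN_i\le\operatorname{col}(W).$$
The matched groups therefore contain at most
$$(1-\eta)\,r\,\frac{N+\lambda\operatorname{col}(W)}{1+\alpha'\lambda}+\eta^2N\cdot\frac r\eta\ \le\ M$$
points.

Regard the coefficients in Step 2 as independent variables. The matching shows that the $N\times N$ minor with the matched groups as rows and $W$ as columns is a nonzero polynomial of degree $N$. The product of these minors over all the sets $W$ considered has degree less than $|\mathbb F|$. So one choice of coefficients makes all of them nonzero.

The user can then subtract the other messages of the matched groups and solve for $X_W$. Hence every such $W$ is good. ∎

Letting $\eta\to0$ and $\alpha'\to\min(\alpha,k/2)$ proves the upper bound of Theorem 1.

**Remark 3.** For every $k$ we have $c_{k+1}(\alpha)\le c_k(\alpha)+1$. This is clear if $\alpha\ge k/2$. Otherwise take $\alpha'=\alpha$ in (3), and define $b_{k+1}\ge1$ by the same formula as the other $b_i$. Every distribution $p'$ on $\{0,\dots,k+1\}$ with mean at most $\alpha$ has $\sum_ip'_ib_i\le1$. Cauchy–Schwarz then gives $(\sum_i\sqrt{p'_i})^2\le\sum_{i=0}^{k+1}1/b_i\le c_k(\alpha)+1$.

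**Example 1 revisited.** The code of Example 1 has two layers, with groups of sizes $4$ and $8$. The second layer costs half as many transmissions as the first, and it is used only after a collision. Its groups are unions of first-layer groups, which suffices for two demands. For many demands we draw the layers independently, so that demands crowded together in one layer are spread out in the others.

## Appendix

We prove Lemma 2. Let $(y_1,\dots,y_\ell)$ be uniform samples from $[K]$, conditioned on their set belonging to $\mathcal D$. This sequence is exchangeable, so the numbers
$$\delta_t=\log K-H(y_t\mid y_1,\dots,y_{t-1})$$
are nonnegative and nondecreasing. Their sum is $-\log\Pr(Y_\ell\in\mathcal D)\le\ell\gamma/K$. Hence
$$\delta_t\le\delta:=\frac{\gamma}{(1-\eta)K}\qquad\text{for }t\le\eta\ell .$$

Let $\Phi(z)=z\log z-z+1$. This function is nonnegative, and it decreases from $1$ to $0$ on $[0,1]$. Choose $\sigma\in(0,1)$ with $\Phi(\sigma)=1-\eta$, and put $u=\lceil2m/\sigma\rceil$.

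The indices up to $\eta\ell$ contain $\lfloor\eta\ell/u\rfloor$ disjoint windows of length $u$. If $L$ is large enough, one of these windows $\{t+1,\dots,t+u\}$ satisfies
$$\sum_{j=1}^u(\delta_{t+j}-\delta_{t+1})\le\frac{u\delta}{\lfloor\eta\ell/u\rfloor}\le\frac{\eta^2}{2}. \tag{5}$$

Given the prefix $F=(y_1,\dots,y_t)$, the samples in the window have a common marginal $\omega_F$. The left side of (5) is the expected divergence of their joint conditional law from the product law $\omega_F^{\otimes u}$.

Let $e_F$ be the probability that $u$ independent samples from $\omega_F$ do not form a member of $\mathcal D$. The samples in the window always form a member of $\mathcal D$. By data processing, the divergence is therefore at least $-\log(1-e_F)\ge e_F$. Thus $\mathbb Ee_F\le\eta^2/2$.

Let $D_F$ be the divergence of $\omega_F$ from the uniform law on $[K]$. Then $\mathbb ED_F=\delta_{t+1}\le\delta$, and so
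$$\mathbb E\Big[(1-\eta)\frac{D_F}{\delta}+\frac{2e_F}{\eta}\Big]\le1 .$$
Fix a prefix $F$ for which the bracket is at most $1$. For this prefix, $D_F\le\delta/(1-\eta)$ and $e_F\le\eta/2$. Let $P=\{x:\omega_F(x)<\sigma/K\}$. Since
$$D_F=\frac1K\sum_x\Phi(K\omega_F(x))\ge\frac{(1-\eta)|P|}{K},$$
we have $|P|\le(1-\eta)^{-3}\gamma$.

Outside $P$ we have $\omega_F\ge\sigma/K$, so a sample from $\omega_F$ can be generated as follows. With probability $\sigma$, make a *trial*: draw a uniform point of $[K]$, and output it if it lies outside $P$. In every other case, draw from the remaining mass of $\omega_F$.

Among $u$ samples, the expected number of trials is at least $2m$. By Chebyshev's inequality, there are fewer than $m$ trials with probability at most $2/m\le\eta/2$. Otherwise the first $m$ trials form a copy of $Y_m$, and its points outside $P$ are among the outputs. Since $\mathcal D$ is closed under taking subsets,
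$$\Pr(Y_m\setminus P\notin\mathcal D)\le e_F+\eta/2\le\eta. \qquad ∎$$
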